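# Exact Convergence Exponents for Variance-Guided Regression With a Misspecified Scale Under Gaussian and Uniform Designs

Claude

*Autonomous unpublished manuscript*

**Keywords:** cube-root rate | heteroscedasticity | lower bounds | misspecification | quasi-likelihood

## ABSTRACT

Weighted least squares is expected to keep the root-$n$ rate when the mean is linear and only the variance model is wrong. We show that this can fail for the variance-guided (VarGuid) criterion of Liu and Lu, and we determine by how much. The dimension is fixed, the errors are symmetric and sub-Gaussian, and the true variance is bounded above and below. The fitted scale must have modulus at least $n^{-\kappa}$ at the sample points. We study Gaussian covariates that are correlated with the conditional variance, and uniform covariates on a cube of dimension $d\ge4$ with a nonempty open set of variance functions. For $\kappa\le1/2$, the global minimizer keeps the exponent $1/2$ in these designs if and only if $\kappa\le1/4$. At $\kappa=1/2$, it converges more slowly than every power of $n$ in the Gaussian design, and at rate $n^{-1/(2d-3)+o(1)}$ in the uniform design. On cubes of dimension at most three, it is always root-$n$ consistent. If the fitted scale must also be positive and $1/3<\kappa<1$, the exponent is $1/3$ in the uniform design and with one Gaussian covariate. A single observation then determines the leading error.

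## 1 | Introduction

A model for the error variance is rarely exactly right, and the usual reassurance is that it need not be. When the mean is linear, a wrong variance model is expected to cost efficiency but not the root-$n$ rate [1–3]. The theorems behind this expectation use regularity conditions that control the fitted weights.

Liu and Lu [4] recently proposed VarGuid, which fits a linear mean and a linear scale index by penalized Gaussian quasi-likelihood. They state an oracle inequality of order $s\log p/n$ for sparsity $s$, assuming that every candidate index is almost surely bounded away from zero. Their algorithm imposes a small floor at the observed covariates only. We ask how far the guarantee can be extended to small floors of this kind.

For example, take one standard normal covariate, normal errors, an exactly linear mean, and conditional variance $2+\tanh z$. Ordinary least squares is root-$n$ consistent. With floor $n^{-1/2}$, the minimizer of the VarGuid criterion is consistent, but its error exceeds $n^{-\delta}$ with probability tending to one, for every $\delta>0$.

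In general, we observe $n$ independent copies of $(X,Y)$, where

$$
Y=X^\top\beta^*+\sigma(Z)\varepsilon,\qquad X=(1,Z^\top)^\top,\qquad Z\in\mathbb R^d, \tag{1}
$$

and $d$ is fixed. The mean is correctly specified, while $\sigma$ need not be linear.

We make three contributions. First, Section 2 gives the exact convergence exponent as a function of the floor in two designs. In both, the critical floor is $n^{-1/4}$. Second, the same section shows that, for uniform covariates, four is the smallest dimension in which the root-$n$ rate can fail. Third, Section 3 shows that requiring a positive fitted scale does not restore that rate, and gives the leading error explicitly. Section 4 concludes. All proofs are in the Supporting Information.

## 2 | The Variance-Guided Estimator With a Sample Floor

### 2.1 | Loss Function and Floor

The loss and penalized criterion of [4] are

$$
\ell(y,x;\beta,\gamma)=\frac{(y-x^\top\beta)^2}{2(x^\top\gamma)^2}+\log|x^\top\gamma|,
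$$

$$
Q_n(\beta,\gamma)=\frac1n\sum_{i=1}^n\ell(Y_i,X_i;\beta,\gamma)+\lambda_\beta\|\beta\|_1+\lambda_\gamma\|\gamma\|_1 .
$$

Let $R(\beta,\gamma)=E\,\ell(Y,X;\beta,\gamma)$ for $\gamma\ne0$.

Some floor is necessary: interpolating one observation and sending its scale to zero drives $Q_n$ to $-\infty$. We therefore let $(\hat\beta,\hat\gamma)$ be any measurable global minimizer of $Q_n$ subject to

$$
\min_{i\le n}|X_i^\top\gamma|\ge c:=n^{-\kappa},\qquad \kappa>0. \tag{2}
$$

As in [4], the index may take either sign. A minimizer exists whenever the design matrix has full column rank.

### 2.2 | Theoretical Results

**Assumption 1 (Regularity).**

i. The function $\sigma$ is continuous, bounded, and bounded away from zero.

ii. The error $\varepsilon$ is independent of $Z$, symmetric, and sub-Gaussian, with variance one and no atom at zero.

iii. The penalties $\lambda_\beta,\lambda_\gamma\ge0$ are deterministic and $O(n^{-1/2})$.

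Normal errors are allowed. Part iii covers the unpenalized estimator and the penalty level of [4, Theorem 1] in fixed dimension. Every minimizer of $R$ has $\beta=\beta^*$, because

$$
R(\beta,\gamma)=R(\beta^*,\gamma)+\frac12E\frac{\{X^\top(\beta-\beta^*)\}^2}{(X^\top\gamma)^2}. \tag{3}
$$

**Assumption 2 (Design).** One of the following holds.

- **Design G.** $Z\sim N(0,I_d)$ with $d\ge1$, and $\nu:=E[Z\sigma^2(Z)]\ne0$.
- **Design U.** $Z$ is uniform on $[0,1]^d$ with $d\ge4$. The only minimizers of $R(\beta^*,\cdot)$ are $\pm(0,\theta^*)$, where every coordinate of $\theta^*$ is positive, and
$$
\mu:=E\left[\frac1{Z^\top\theta^*}-\frac{\sigma^2(Z)}{(Z^\top\theta^*)^3}\right]>0 .
$$

For $d=1$, Design G includes every nonconstant monotone $\sigma$ satisfying Assumption 1, however weak the heteroscedasticity. In Design U, the best linear scale vanishes at a vertex although the true scale does not. The first result shows that Design U occurs on an open set, and that no loss of rate is possible on smaller cubes.

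**Proposition 1 (Critical dimension).** *Let Assumption 1 hold, with $Z$ uniform on $[0,1]^d$.*

*(a) If $d\le3$, then $\hat\beta-\beta^*=O_P(n^{-1/2})$ for every $\sigma$ and every $\kappa>0$.*

*(b) If $d\ge4$, then Design U holds on a nonempty set of functions $\sigma$ that is open in the supremum norm. With $\bar z=d^{-1}\sum_jz_j$, this set contains the function given by*

$$
\sigma^2(z)=\delta+\bar z^2+\tfrac14\bar z^3(\bar z-b),\qquad b=2E\bar Z^2+8\delta E\bar Z^{-2}, \tag{4}
$$

*for every sufficiently small $\delta>0$.*

The main result identifies the exponent of the estimation error.

**Theorem 1 (Exact exponent).** *Let Assumptions 1 and 2 hold. Suppose that $\kappa\le1/2$, or that $|\varepsilon|$ is bounded away from zero. Then $\hat\beta$ is consistent, and the following hold.*

*(a) If $\kappa\le1/4$, then $\|\hat\beta-\beta^*\|\le n^{-1/2+o_P(1)}$.*

*(b) If $\kappa>1/4$, then $\|\hat\beta-\beta^*\|=n^{-\rho+o_P(1)}$, where*

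$$
\rho=\begin{cases}\max\{1-2\kappa,\ 0\}&\text{in Design G},\\[1mm] \max\{1-2\kappa,\ 1/(2d-3)\}&\text{in Design U}.\end{cases}
$$

Appendix C proves the theorem by making the following balance precise. In Design U, pushing the zero hyperplane of the index to depth $t$ inside the cube lowers the average loss by about $\mu t$. The nearest observations lie at distance $g\approx1/(nt^{d-1})$ from that hyperplane and add about $1/(ng^2)$. Unless the floor intervenes, the two effects balance at $t\approx n^{-1/(2d-3)}$. These observations receive weight $g^{-2}$ and move $\hat\beta$ by about $1/(ng^2)$. With six uniform covariates and $\kappa=1/2$, the exponent is $1/9$.

**Remark 1.** Theorem 1 does not contradict [4, Theorem 1], which assumes a fixed floor holding almost surely. It shows that this assumption cannot be replaced by (2) with $\kappa>1/4$. Separately, only constant indices have finite risk in Design G. The strict inequality in [4, Proposition 1] therefore fails there, although $\sigma$ is nonconstant.

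#### 2.2.1 | Novelty of the Results

Unboundedness of heteroscedastic likelihoods is classical [5]. Our lower bounds have a different source: they use observations whose errors are of order one.

Romano and Wolf [3] and Spady and Stouli [6] develop root-$n$ theory under variance misspecification, the latter for a different, convex loss. Young and Shah [7] show that quasi-likelihood weights can be inefficient under misspecification. That comparison concerns asymptotic variances, whereas Theorem 1 concerns the rate.

The closest results concern empirical likelihood. Schennach [8] shows that it loses root-$n$ consistency when unbounded moment conditions are misspecified. Ghosh and Chaudhuri [9] show that one extreme observation can then receive a dominant weight, a mechanism that reappears in Section 3. A dimension-dependent failure of a barrier is also known for Burg entropy [10].

Here the mean model is correct, its coefficients are the population target, and the covariates may be bounded. To our knowledge, the floor threshold, the exponent $1/(2d-3)$, and the limit law below are new.

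## 3 | Estimation With a Positive Scale Index

A natural response to Theorem 1 is to forbid sign changes. Let $(\hat\beta^+,\hat\gamma^+)$ minimize $Q_n$ subject to $\min_iX_i^\top\gamma\ge n^{-\kappa}$. Below, cube roots are real and keep the sign of their argument.

**Theorem 2 (One observation determines the error).** *Let Assumption 1 hold, with $1/3<\kappa<1$.*

*(a) In Design U, let $I$ minimize $Z_i^\top\theta^*$ over $i\le n$, and put $H=E[XX^\top/(Z^\top\theta^*)^2]$. Then*

$$
n^{1/3}(\hat\beta^+-\beta^*)=\left(\frac{\mu^2}{\sigma(0)\,\varepsilon_I}\right)^{1/3}H^{-1}(1,0,\dots,0)^\top+o_P(1).
$$

*(b) In Design G with $d=1$ and $\nu>0$, let $I$ minimize $Z_i$. Then the slope satisfies*

$$
\hat\beta^+_2-\beta^*_2=-\left(\frac{\nu^2\sqrt{2\log n}}{n\,\sigma(Z_I)\,\varepsilon_I}\right)^{1/3}\{1+o_P(1)\}.
$$

*In both cases $\varepsilon_I$ has the law of $\varepsilon$. Both expansions also hold for any local minimizers of the positive problem that converge in probability to a minimizer of $R$.*

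Thus the smaller the error at the extreme observation, the larger the estimation error. Both theorems have consequences for predictive risk and for the weighted least-squares standard errors proposed in [4].

**Corollary 1 (Risk and coverage).** *Let $(\check\beta,\check\gamma)$ be the global minimizer in Theorem 1(b), or in Theorem 2 with $\rho=1/3$. Then*

$$
\inf_\gamma R(\check\beta,\gamma)-\min R\ \ge\ n^{-2\rho+o_P(1)} .
$$

*At any fixed nominal level, the model-based Wald ellipsoid for $\beta^*$, centered at $\check\beta$ with weights $(X_i^\top\check\gamma)^{-2}$, has coverage tending to zero.*

## 4 | Conclusions

The rate claimed for VarGuid cannot be extended to sample floors polynomially smaller than $n^{-1/4}$, even with a correct linear mean, normal errors, and fixed dimension. In the two designs studied, a floor of $n^{-1/4}$ recovers the exponent $1/2$, while positivity alone does not suffice.

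These are lower bounds for the VarGuid criterion, since ordinary least squares remains root-$n$ consistent throughout. They concern constrained minimizers. We have not analyzed the iterates of the algorithm in [4], which clips the index at the floor. Two questions remain open: the subpolynomial factors in Theorem 1, and its extension to $\kappa>1/2$ for errors with mass near zero.

# Supporting Information

## Appendix A | Preliminary Lemmas

Throughout, Assumption 1 holds and $Z$ is standard normal or uniform on the cube. We write "whp" for "with probability tending to one." Constants $C$ do not depend on $n$. The relation $A\preceq B$ means that, for every $\delta>0$, whp $A\le n^\delta B$, simultaneously over any free variable. The symbol $P_n$ denotes the sample average. When applied to expressions in a fitted parameter, $P$ and $E$ act on a fresh observation.

For given $(\beta,\gamma)$, put

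$$
\Delta=\beta-\beta^*,\quad e_i=\sigma(Z_i)\varepsilon_i,\quad r_i=e_i-X_i^\top\Delta,\quad \eta_i=X_i^\top\gamma,\quad N(v)=\#\{i:|\eta_i|\le v\}.
$$

Whp, $\max_i(\|X_i\|+|e_i|)\le C\sqrt{\log n}$.

Call $\gamma$ *feasible* if it satisfies (2). Let $\tilde\gamma$ minimize $Q_n(\beta^*,\cdot)$ over feasible $\gamma$, chosen as a measurable function of $(Z_i,|\varepsilon_i|)_{i\le n}$. A *fit* is any of $(\hat\beta,\hat\gamma)$, $(\beta^*,\tilde\gamma)$, and $(\hat\beta^+,\hat\gamma^+)$.

Whenever $\beta$ minimizes $Q_n(\cdot,\gamma)$, its optimality condition gives, for every index set $\mathcal O$,

$$
\Big(\sum_{i\in\mathcal O}\frac{X_iX_i^\top}{\eta_i^2}\Big)\Delta=\sum_{i\in\mathcal O}\frac{X_ie_i}{\eta_i^2}+\sum_{i\notin\mathcal O}\frac{X_ir_i}{\eta_i^2}+O(\sqrt n). \tag{A1}
$$

**Lemma 1 (Counts in slabs).** *Consider the sets $A=\{z:|(1,z^\top)\gamma|\in J\}$, with $\gamma$ arbitrary and $J$ an interval. Let $N_A$ count the $Z_i$ in $A$, and let $N'_A$ count those that also have $|\varepsilon_i|\ge1$. Whp, for all such $A$:*

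*(a) $|P_n(A)-P(A)|\le C\sqrt{\log n/n}$, $\ N_A\le2nP(A)+C\log n$, and $nP(A)\le CN'_A+C\log n$.*

*(b) $\|\sum_{Z_i\in A}X_ie_i\|\le C\sqrt{N_A}\,\log n$.*

*(c) For fixed $\delta>0$ and a constant $K=K(\delta)$, $nP(A)\le n^{-\delta}$ implies $N_A\le K$.*

*Proof.* These sets, and their products with $\{|\varepsilon|\ge1\}$, form Vapnik–Chervonenkis classes. Over any fixed such class, whp $|P_n-P|\le C\{\max(P_n,P)\log n/n\}^{1/2}$ uniformly [11, Theorem 5.1]. Since $P(|\varepsilon|\ge1)>0$, this gives (a).

Given the covariates, the sets pick out polynomially many subsets of the sample. A sub-Gaussian tail bound and a union bound give (b).

For (c), extend the sample to size $\lceil n^{1+\delta}\rceil$. By (a), whp each set in question contains at most $C\log n$ of these points. Given the unordered extended sample, the original sample is a uniformly random subset. It contains $K$ points of a given set with probability at most $(Cn^{-\delta}\log n)^K$. Take a union bound with $K$ large. ∎

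**Lemma 2 (Consistency).** *Whp, each fit satisfies*

$$
\|\Delta\|\le C,\qquad C^{-1}\le\|\gamma\|\le C,\qquad \sum_ir_i^2/\eta_i^2\le2n .
$$

*Whp the matrix in (A1) has smallest eigenvalue at least $n/C$ whenever $\mathcal O$ omits a bounded number of indices. The distance from each fit to the compact set of minimizers of $R$ is $o_P(1)$.*

*Proof.* In both designs, $P(|X^\top\gamma|\le v)\le Cv$ for unit $\gamma$. Hence $\Lambda(\gamma)=E\log|X^\top\gamma|$ is continuous away from zero and equals $\log\|\gamma\|+O(1)$.

For feasible $\gamma$,

$$
P_n\log|\eta|=\log c+\int_c^\infty P_n(|\eta|>v)\,\frac{dv}v,
$$

and $\Lambda(\gamma)$ is at most the same expression with $P$ in place of $P_n$. Use Lemma 1(a) for $v\le n(1+\|\gamma\|)$ and Markov's inequality for larger $v$. Whp, for all feasible $\gamma$,

$$
P_n\log|\eta|\ge\Lambda(\gamma)-n^{-1/3}\log(2+\|\gamma\|). \tag{A2}
$$

Next, $\eta_i^2\le\|\gamma\|^2\|X_i\|^2$, and the sample second-moment matrix of $(e,X^\top)/\|X\|$ has a positive definite limit. Therefore, whp,

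$$
Q_n(\beta,\gamma)\ge\frac{1+\|\Delta\|^2}{C\|\gamma\|^2}+\log\|\gamma\|-\tfrac12\log(2+\|\gamma\|)-C .
$$

The same bound holds for $R$. Comparison with $\beta=\beta^*$, $\gamma=(1,0)$ bounds $\Delta$ and $\gamma$, and the eigenvalue bound follows from the same matrix limit. The derivative of $s\mapsto Q_n(\beta,s\gamma)$ at $s=1$ is nonnegative, which gives $P_n(r^2/\eta^2)\le1+\lambda_\gamma\|\gamma\|_1\le2$.

The continuous functions $R_\delta=\frac12E[r^2/(\eta^2+\delta)]+\Lambda$ increase to $R$ as $\delta\downarrow0$. Hence $R$ has a nonempty compact set of minimizers. On any compact set containing no minimizer, $\min R_\delta>\min R$ for some $\delta$. By (A2) and the uniform law of large numbers, $Q_n\ge R_\delta-o_P(1)$ at the feasible points of that set.

An index that changes sign on the support has infinite risk. So some minimizer $\gamma^*$ has a nonnegative index. For fixed $a>0$ and large $n$, the point $(\beta^*,\gamma^*+(a,0))$ is allowed in all three problems. Its risk tends to $\min R$ as $a\downarrow0$. Each fit therefore has $Q_n\le\min R+o_P(1)$, which proves consistency. ∎

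The next lemma transfers large weights in the known-mean fit to a large error in the joint fit.

**Lemma 3 (Lower bound on the error).** *Suppose that $\kappa\le1/2$, or that $|\varepsilon|$ is bounded away from zero. Let $1/4<\alpha<1/2$. If the number of indices with $|\varepsilon_i|\ge1$ and $|X_i^\top\tilde\gamma|\le n^{-\alpha}$ tends to infinity in probability, then whp*

$$
\|\hat\beta-\beta^*\|\ge n^{2\alpha-1}/\log^2n .
$$

*Proof.* Put $b=n^{2\alpha-1}$. It suffices to consider the event $\|\hat\Delta\|\le b$, on which whp $\max_i|X_i^\top\hat\Delta|=o(1)$.

We first show that $P_n\eta^{-2}\le C\log n$ for both $\hat\gamma$ and $\tilde\gamma$. If $|\varepsilon|$ is bounded away from zero, so are the residuals, and Lemma 2 applies. If $\kappa\le1/2$, take $A=\{|\eta|\le v\}$ and integrate $N_A\le CN'_A+C\log n$ against $2v^{-3}dv$ over $v\ge c$. This gives

$$
\sum_i\eta_i^{-2}\le C\sum_{|\varepsilon_i|\ge1}r_i^2/\eta_i^2+Cc^{-2}\log n\le Cn\log n .
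$$

Given $(Z_i,|\varepsilon_i|)_{i\le n}$, the quantity $S=P_n(e/\tilde\eta^2)$ is a sum with independent random signs. If $m$ coefficients of such a sum have modulus at least $a$, then the sum lies in $(-a,a)$ with probability at most $m^{-1/2}$ [12]. Hence whp $|S|\ge b/C$.

Since $\lambda_\beta=o(b/\log n)$, optimizing only the intercept of $\beta$ at $\tilde\gamma$ gives

$$
Q_n(\beta^*,\tilde\gamma)-Q_n(\hat\beta,\hat\gamma)\ge\frac{(|S|-\lambda_\beta)^2}{2P_n\tilde\eta^{-2}}\ge\frac{b^2}{C\log n}.
$$

By the definition of $\tilde\gamma$, the left side is at most $Q_n(\beta^*,\hat\gamma)-Q_n(\hat\beta,\hat\gamma)$. Expanding about $\hat\beta$ and using its optimality condition bounds this by

$$
\tfrac12\max_i(X_i^\top\hat\Delta)^2\,P_n\hat\eta^{-2}+2\lambda_\beta\|\hat\Delta\|_1\le C\|\hat\Delta\|^2\log^2n+o(b^2/\log n).
$$

The claim follows. ∎

**Lemma 4 (Weighted sums).** *Let $h=n^{-\alpha}$ with $\alpha\ge1/4$. If a random $\gamma$ satisfies $N(v)\preceq1+v/h+nv^4$ for all $v>0$, then*

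$$
\Big\|\sum_{|\eta_i|\ge h}X_ie_i/\eta_i^2\Big\|\preceq h^{-2},\qquad \sum_{|\eta_i|\ge h}\eta_i^{-4}\preceq h^{-4}.
$$

*Proof.* The first sum equals $\int_h^\infty2v^{-3}\sum_{h\le|\eta_i|\le v}X_ie_i\,dv$. By Lemma 1(b), its norm is at most $C\log n\int_h^\infty v^{-3}\sqrt{N(v)}\,dv$. The second sum is at most $\int_h^\infty4v^{-5}N(v)\,dv$. Use the hypothesis for $v\le1$, the bound $N(v)\le n$ for $v>1$, and $n\le h^{-4}$. ∎

**Lemma 5 (Observations away from the vertex).** *In Design U, let $(\beta,\theta,t)\to(\beta^*,\theta^*,0)$ in probability, and put $\eta_i=\theta^\top Z_i-t$. Let $\mathcal O$ be a random index set on which $\eta_i>0$, with*

$$
\max_{i\in\mathcal O}\|Z_i\|/\eta_i=O_P(1),\qquad \max_{i\notin\mathcal O}\|Z_i\|=o_P(1).
$$

*Then, in probability,*

$$
\frac1n\sum_{i\in\mathcal O}\Big(\frac{r_i^2}{\eta_i^3}-\frac1{\eta_i}\Big)\to-\mu,\qquad \frac1n\sum_{i\in\mathcal O}\frac{X_iX_i^\top}{\eta_i^2}\to H .
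$$

*Proof.* For $\|Z_i\|\ge\delta$, apply the uniform law of large numbers. The other terms contribute at most $O_P(1)\,P_n[(1+\varepsilon^2)\|Z\|^{-3}\mathbf 1\{\|Z\|<\delta\}]$. This sample average has mean $O(\delta^{d-3})$. Let $\delta\downarrow0$. ∎

## Appendix B | Proof of Proposition 1

**Part (a).** Let $\eta^*\ge0$ be the index of a minimizer of $R$. Finite risk gives $E(\eta^*)^{-2}<\infty$. If $\eta^*$ vanishes on the cube, it vanishes at a vertex $z_0$. Then $\eta^*\le C\|z-z_0\|$, so $E(\eta^*)^{-3}=\infty$ because $d\le3$. The derivative of the risk along $\eta^*+a$ is

$$
E[(\eta^*+a)^{-1}-\sigma^2(\eta^*+a)^{-3}],
$$

which tends to $-\infty$ as $a\downarrow0$. This contradicts minimality.

By Lemma 2, whp $\hat\gamma$ therefore lies in a fixed compact set on which $|x^\top\gamma|\ge1/C$ throughout the cube. There the functions $Xe/(X^\top\gamma)^2$ are centered and Lipschitz in $\gamma$, with a square-integrable Lipschitz constant. Such a class is Donsker [13, Example 19.7]. The right side of (A1), with all indices in $\mathcal O$, is thus $O_P(\sqrt n)$.

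**Part (b).** Let $s(z)=\theta^\top z$ with all $\theta_j>0$, and put $q=\sigma^2/s^2$. We claim that Design U holds with $\theta^*=\theta$ if

$$
E\frac{(1-q)Z}s=0,\qquad \mu=E\frac{1-q}s>0,\qquad Es<\frac23,\qquad \sigma^2>\frac{3s^2}{3+s}\ \text{ on }[0,1]^d. \tag{B1}
$$

The first condition implies $Eq=1$. So the risk of $s$ is $\frac12+E\log s<\frac12+\log\frac23$.

Let $\eta\ge0$ be an affine index with no larger risk. The function $\eta/\max\eta$ is a convex combination of $1$ and functions $z_j$ or $1-z_j$. Concavity gives $E\log\eta\ge\log\max\eta-1$. Hence $\max\eta<\frac23\exp(3/2)<3$.

With $u=\eta/s$, the risk of $\eta$ minus that of $s$ equals $E\psi_q(u)+\mu\,\eta(0)$, where

$$
\psi_q(u)=\frac q2(u^{-2}-1)+\log u-(1-q)(u-1),\qquad
\psi_q'(u)=\frac{(u-1)\{q(u^2+u+1)-u^2\}}{u^3}.
$$

Both $\eta/s$ and $1$ lie in $(0,3/s]$ almost surely. On this interval $q>3/(3+s)\ge u/(u+1)$, so the expression in braces is positive. Thus $\psi_q(u)>0$ for $u\ne1$. This forces $\eta=s$ and proves the claim.

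For (4), take $s=\bar z$. The choice of $b$ gives $Eq=1$, and symmetry in the coordinates gives the first condition of (B1). Also

$$
\mu=\tfrac14(b-\tfrac12)-\delta E\bar Z^{-3}\longrightarrow\frac1{24d}\quad\text{as }\delta\downarrow0,
$$

and $Es=1/2$. For small $\delta$ we have $b\le1$, so $\sigma^2>s^2(1-s/4)\ge3s^2/(3+s)$.

Finally, perturb $\sigma$ slightly in supremum norm. On a small closed ball around $\theta^*$, the function $\theta\mapsto R(\beta^*,(0,\theta))$ changes uniformly little. It therefore has an interior minimizer, which satisfies the first condition of (B1). The other three conditions are strict, so they persist if the ball and the perturbation are small enough. ∎

## Appendix C | Proof of Theorem 1

Consistency follows from Lemma 2. Put $\omega_*=1/2$ in Design G and $\omega_*=(d-2)/(2d-3)$ in Design U, and let

$$
\omega=\max\{1/4,\min(\kappa,\omega_*)\},\qquad g=n^{-\omega}.
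$$

For the lower bound, we assume $\kappa>1/4$ and verify the hypothesis of Lemma 3 for every $\alpha\in(1/4,\omega)$.

For the upper bound, we must show $\|\hat\Delta\|\preceq n^{2\omega-1}$. The main step is

$$
nP(|X^\top\hat\gamma|\le v)\preceq v/g+nv^4\qquad(v>0). \tag{C1}
$$

If $\kappa\le\omega_*$, then every $|\hat\eta_i|\ge g$. In that case (C1), Lemma 1(a), Lemma 4 with $h=g$, and (A1) give the upper bound.

### C.1 | Design G: Lower Bound

Let $W$ be standard normal with density $\phi$. For a fit $\gamma=(a,\theta)$ with $\theta\ne0$, put $T=|a|/\|\theta\|$. For $0<v\le1$,

$$
P(|T+W|<v)=\phi(T)\int_{-v}^v\cosh(Tx)\exp(-x^2/2)\,dx\ge v\phi(T).
$$

Since $\|\theta\|\le C$, it follows that

$$
P(|\eta|<v)\ge v\phi(T)/C. \tag{C2}
$$

Fix $\alpha<\alpha_2<\alpha_1<\alpha_0<\omega$, and put

$$
T_j=\sqrt{2(1-\alpha_j)\log n},\qquad \bar\sigma^2=E\sigma^2,\qquad m=\|\nu\|/\bar\sigma^2,\qquad R_0=\tfrac12+\log\bar\sigma .
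$$

Consider the deterministic index $\bar\sigma(1+u)$, where $u=\nu^\top Z/(\|\nu\|T_1)$. Choose $\delta>0$ with $\alpha_1+3\delta<\alpha_0$. On $[-\delta,\delta]$, the density of $1+u$ is at most $T_1\phi((1-\delta)T_1)\le n^{\alpha_1+3\delta-1}$. Hence whp $\min_i|1+u_i|\ge n^{-\alpha_0}$, and the index is feasible. The same density bound gives

$$
E\big[e^2(1+u)^{-2}\,\mathbf 1\{n^{-\alpha_0}\le|1+u|\le\delta\}\big]\le Cn^{2\alpha_0-1}=o(1/\log n).
$$

For $|1+u|>\delta$ we have $(1+u)^{-2}\le1-2u+Cu^2$, with $C\ge1$. Also $\log|1+u|\le u+u^2/2$ for all $u\ne-1$. Taking sample averages,

$$
Q_n(\beta^*,\tilde\gamma)\le R_0-m/T_1+O_P(1/\log n). \tag{C3}
$$

Suppose now that $\tilde\gamma=a(1,b)$ with $\|b\|\le1/T_2$. The inequality $(1+x)^{-2}\ge1-2x-3x^2$ holds for all $x\ne-1$. It gives

$$
P_n\frac{e^2}{(1+b^\top Z)^2}\ge\bar\sigma^2(1-2m/T_2)-O_P(1/\log n).
$$

By symmetry, $E\log|1+b^\top Z|=\frac12E\log|1-\|b\|^2W^2|$. This is $O(\|b\|^2)$: use Taylor's theorem when $\|b\||W|\le1/2$, and the Cauchy–Schwarz inequality on the exponentially unlikely complement. Applying (A2) and minimizing over $a$ yields

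$$
Q_n(\beta^*,\tilde\gamma)\ge R_0-m/T_2-O_P(1/\log n).
$$

This contradicts (C3), because $1/T_1-1/T_2$ is positive and of order $(\log n)^{-1/2}$.

Thus whp $\tilde\gamma$ has $T<T_2$. By (C2), $nP(|\tilde\eta|\le n^{-\alpha})\ge n^{\alpha_2-\alpha}/C$. Lemma 1(a) gives the hypothesis of Lemma 3.

### C.2 | Design G: Upper Bound

For $\kappa\ge1/2$, the bound $\|\hat\Delta\|\le C$ suffices. Let $\kappa<1/2$ and write $\hat\gamma=(a,\theta)$. If $\theta=0$, then (C1) is immediate.

Otherwise, the slab $|\eta|<c$ contains no observation. Lemma 1(a) and (C2) give $\phi(T)\le C\log n/(nc)$. Hence $T\to\infty$ and $|a|\ge1/C$. For any small $\delta>0$ and all $v\le\delta|a|$,

$$
P(|\eta|\le v)\le CvT\phi((1-\delta)T)\le C_\delta\,v\,\phi(T)^{1-2\delta}\le n^{3\delta}\frac v{nc}.
$$

For $v>\delta|a|$, the probability is at most $C_\delta v^4$. Since $g\le c$, this proves (C1).

### C.3 | Design U: Lower Bound

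Consider either $(\hat\beta,\hat\gamma)$ or $(\beta^*,\tilde\gamma)$. After a change of sign, write $\gamma=(-t,\theta)$, with $t\to0$ and $\theta\to\theta^*$ in probability. Put $s_i=\theta^\top Z_i$. The density of $\theta^\top Z$ at $s>0$ is at most $Cs^{d-1}$, and at least $s^{d-1}/C$ for small $s$.

Let $L(u)$ and $\ell_i(u)$ be the criterion and the $i$th loss when $t$ is replaced by $u$. Suppose that $u$ is feasible, $u=o_P(1)$, and $2\max(t,u,0)\le\tau=o_P(1)$. Apply the mean value theorem and Lemma 5 to the observations with $s_i>\tau$. This gives

$$
0\ge L(t)-L(u)=\{\mu+o_P(1)\}(u-t)+\frac1n\sum_{s_i\le\tau}\{\ell_i(t)-\ell_i(u)\}. \tag{C4}
$$

The penalty is absorbed in $o_P(1)$. Each logarithmic term in the last sum is $O(\log n)$.

Fix $\alpha<\alpha_1<\alpha_0<\omega$. Define $u_0$ by $nu_0^{d-1}=n^{\alpha_1}$, and take $\tau=4u_0$. Since $\alpha_1>1/d$, the quantity $nu_0^d$ is a positive power of $n$. Thus $u_0\ge n^{-1/4}$, and by Lemma 1(a) at most $Cn^{\alpha_1}u_0$ observations have $s_i\le\tau$.

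Remove from $[u_0,2u_0]$ every $u$ within $n^{-\alpha_0}$ of some $s_i$. The removed set has length $o(u_0)$, and every remaining $u$ is feasible. Averaging over the remaining set, we find a $u$ with

$$
\sum_{s_i\le\tau}\frac{r_i^2}{(s_i-u)^2}\le Cn^{\alpha_0+\alpha_1}\log n=o(nu_0).
$$

The last equality holds because $\alpha_0<\omega_*<(1-\alpha_1)(d-2)/(d-1)$. The logarithmic terms also total $o(nu_0)$.

If $t\le u_0/2$, the right side of (C4) would therefore be positive. Hence whp

$$
t>u_0/2 . \tag{C5}
$$

It follows that $nP(|\tilde\eta|\le n^{-\alpha})\ge n^{\alpha_1-\alpha}/C$. Lemma 1(a) gives the hypothesis of Lemma 3.

### C.4 | Design U: Upper Bound

We keep the notation of C.3 and use the joint fit.

**Step 1: the depth of the hyperplane.** We show that $nt_+^{d-1}\preceq1/g$. Let $C_1$ be a large constant. If $nt_+^d\le C_1\log n$, then $nt_+^{d-1}\preceq n^{1/d}\le1/g$.

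Otherwise, put $v_0=C_1\log n/(nt^{d-1})<t$. By Lemma 1(a), some observation has $|\eta_i|\le v_0$ and $|\varepsilon_i|\ge1$. Hence $c\le v_0<t$, and $nt^{d-1}\preceq n^\kappa$.

Apply (C4) with $u=-c$ and $\tau=2t$. Since $\sum_{s_i\le2t}r_i^2/s_i^2\le2t\sum_ir_i^2/s_i^3=O_P(nt)$, we obtain

$$
\sum_{s_i\le2t}r_i^2/\eta_i^2\preceq nt. \tag{C6}
$$

The observation just found contributes at least $1/(Cv_0^2)$ to this sum. Therefore

$$
t\preceq n^{-1/(2d-3)}, \tag{C7}
$$

and so $nt^{d-1}\preceq n^{\omega_*}$. This proves the assertion.

Now (C1) follows from $P(|\eta|\le v)\le\min\{1,Cv(t_++v)^{d-1}\}$. The proof is complete when $\kappa\le\omega_*$.

**Step 2: observations unusually close to the hyperplane.** Let $\kappa>\omega_*$. Fix $\delta>0$ and put $h=gn^{-3\delta}$. By (C1) and Lemma 1(c), whp at most $K$ observations have $|\eta_i|\le gn^{-2\delta}$. Call $i$ *inner* if $|\eta_i|<h$, and put $M_i=|r_i|/\eta_i^2$. We claim that

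$$
M_i\preceq h^{-2}\quad\text{for every inner }i. \tag{C8}
$$

Given (C8), apply (A1) and Lemma 4 with $\mathcal O$ the set of other indices. This gives $\|\hat\Delta\|\preceq n^{2\omega-1+6\delta}$, which suffices because $\delta$ is arbitrary.

If $|\varepsilon|$ is bounded away from zero, then so are the residuals. By (C5), inner observations have $s_i\le2t$, and (C6) and (C7) apply. Hence $M_i\le Cr_i^2/\eta_i^2\preceq g^{-2}$.

It remains to treat $\kappa\le1/2$. By Lemma 4, the non-inner indices satisfy $\sum M_j^2\preceq h^{-4}$. Process the inner indices in decreasing order of $|\eta_i|$. Let $k$ be the next one, and let $\mathcal E$ consist of the non-inner indices and those already processed. Assume inductively that $\sum_{j\in\mathcal E}M_j^2\preceq h^{-4}$.

Put $w=|\eta_k|$. For $u=3w,5w,\dots,(2K+3)w$, the $K+1$ intervals $(u-w,u+w)$ are disjoint and lie below $gn^{-2\delta}$. One of them contains no $|\eta_j|$. Fix that $u$. Then $|\eta_j\pm u|\ge w\ge c$ for every $j$, so $t+u$ and $t-u$ are both feasible. We bound the change in $nL$, averaged over these two shifts.

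- For $j\notin\mathcal E$, we have $|\eta_j\pm u|\ge2|\eta_j|$. These quadratic terms decrease, and the $k$th decreases by at least $\frac38w^2M_k^2$.
- For $j\in\mathcal E$, the quadratic term increases by at most $Cw^2M_j^2$, because
$$
\tfrac12\{(\eta_j+u)^{-2}+(\eta_j-u)^{-2}\}-\eta_j^{-2}\le Cw^2\eta_j^{-4}.
$$
This follows from Taylor's theorem if $|\eta_j|\ge2u$, and from $|\eta_j\pm u|\ge w$ otherwise.
- The $j$th logarithmic term changes by $\frac12\log|1-u^2/\eta_j^2|$. This is positive for at most $K$ indices and is at most $\log n$.
- The penalty increases by at most $C\sqrt n\,w$.

Since $w\ge n^{-1/2}$, the last two contributions total at most $Cw^2n\log n$. Optimality of $t$ gives

$$
M_k^2\le C\Big(\sum_{j\in\mathcal E}M_j^2+n\log n\Big)\preceq h^{-4}.
$$

The induction has at most $K$ steps, so (C8) follows. ∎

## Appendix D | Proofs of Theorem 2 and Corollary 1

The proof of Theorem 2 uses only consistency and local optimality. Write

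$$
F_i=\frac1n\Big(\frac{r_i^2}{\eta_i^3}-\frac1{\eta_i}\Big).
$$

In case (a), put $\mu_n=\mu$. In case (b), put $T_n=\sqrt{2\log n}$ and $\mu_n=\nu/(\bar\sigma^3T_n)$, and let $H$ be $\bar\sigma^{-2}$ times the identity matrix. We first establish two facts in each case.

- **Fact 1.** Whp $\eta_i\ge n^{-0.3}$ for all $i\ne I$. Moreover, $N(v)\preceq1+nv^4$, and $n^{-1}\sum_{i\ne I}X_iX_i^\top/\eta_i^2\to H$ in probability.
- **Fact 2.** $F_I\le\mu_n\{1+o_P(1)\}$, with equality on the event $\eta_I>c$.

**Case (a).** Write $\eta_i=\theta^\top Z_i-t$. Uniformly in $i$, $\theta^\top Z_i/(Z_i^\top\theta^*)\to1$ in probability. Near zero, the distribution function of $Z^\top\theta^*$ is proportional to $s^d$. So the $d$th power of the ratio of its two smallest sample values is asymptotically uniform on $(0,1)$. Since $t<\theta^\top Z_I$, it follows that

$$
\max_{i\ne I}\|Z_i\|/\eta_i=O_P(1).
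$$

Also $\max_i\|Z_i\|^{-1}=O_P(n^{1/d})$ and $d\ge4$. Lemmas 1(a) and 5 now give Fact 1 and $\sum_{i\ne I}F_i\to-\mu$.

The one-sided derivatives of $Q_n$ in the intercept of $\gamma$ are therefore $\mu-F_I+o_P(1)$. Increasing the intercept is always allowed, and a small decrease is allowed if $\eta_I>c$. This proves Fact 2.

**Case (b).** Only constant indices have finite risk, so $\gamma=(a,\theta)\to(\bar\sigma,0)$. The sample extremes are $\pm T_n\{1+o_P(1)\}$, and each extreme spacing multiplied by $T_n$ is asymptotically standard exponential [14].

Let $J$ be the index of the smallest $Z_i$ if $\theta>0$, and of the largest otherwise. Positivity gives $|\theta|<a/|Z_J|$. Hence whp $\eta_i\ge1/\log^2n$ for all $i\ne J$, and $\eta_i\ge a/3$ whenever $|Z_i|\le T_n/2$.

Whp at most $n^{3/4}$ observations have $|Z_i|>T_n/2$. Apart from $J$, their contribution to the averages in question is negligible. On the remaining observations, the summands are Lipschitz in the parameters with an integrable constant. We obtain Fact 1 with $J$ in place of $I$, and $\sum_{i\ne J}Z_iF_i\to\nu/\bar\sigma^3$. The one-sided derivatives of $Q_n$ in $\theta$ are thus

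$$
-\nu/\bar\sigma^3-Z_JF_J+o_P(1).
$$

If $\theta\le0$, this is negative, because $Z_J>0$ and $F_J\ge-n^{\kappa-1}$. A small increase in $\theta$ is then allowed, which is a contradiction. So whp $\theta>0$ and $J=I$. A small decrease in $\theta$ is allowed, and so is a small increase if $\eta_I>c$. This proves Fact 2.

**Completion of both cases.** Apply Lemma 4 with $h=n^{-0.3}$. If its sum includes $I$, that term is itself $\preceq h^{-2}$. Thus (A1) becomes

$$
\{H+o_P(1)\}\Delta=\frac{X_Ir_I}{n\eta_I^2}+o_P(n^{-0.39}). \tag{D1}
$$

By Fact 2 and $\kappa<1$, whp $r_I^2/\eta_I^3\le Cn$. Hence $|r_I|/\eta_I^2\le Cn^{(1+\kappa)/2}$, and (D1) shows that $\Delta$ is polynomially small. So $r_I=e_I+o_P(1)$.

The index $I$ depends only on the covariates. Therefore $\varepsilon_I$ has the law of $\varepsilon$, and $1/e_I=O_P(1)$. Since $1/(n\eta_I)\le n^{\kappa-1}=o(\mu_n)$, Fact 2 gives

$$
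\eta_I^3\ge\{1+o_P(1)\}\frac{e_I^2}{n\mu_n}.
$$

As $\kappa>1/3$, whp $\eta_I>c$, so equality holds. Substitution in (D1) yields

$$
\Delta=\Big(\frac{\mu_n^2}{ne_I}\Big)^{1/3}\big\{H^{-1}X_I+o_P(\|X_I\|)\big\}.
$$

In case (a), $Z_I\to0$ in probability. In case (b), $Z_I/T_n\to-1$ in probability. These give the two expansions. ∎

**Proof of Corollary 1.** By (3),

$$
R(\check\beta,\gamma)\ge R(\beta^*,\gamma)+\frac{\|\check\Delta\|^2}{C\|\gamma\|^2}.
$$

Also $R(\beta^*,\gamma)\ge\min R+1$ for large $\|\gamma\|$. The excess risk is therefore at least $\min(1,\|\check\Delta\|^2/C)$ for every $\gamma$, which proves the first claim.

The Wald statistic is

$$
\frac{\sum_i(X_i^\top\check\Delta)^2/\eta_i^2}{(n-d-1)^{-1}\sum_ir_i^2/\eta_i^2}.
$$

By Lemma 2, whp it is at least $n\|\check\Delta\|^2/C$. This tends to infinity in probability because $\rho<1/2$. ∎
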